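\documentclass[11pt]{article}

\usepackage[in]{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sg}{\mathsf{s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}

\title{The Minimax Regret of\\ Online Randomized Block Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

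\begin{abstract}
Online randomized block coordinate descent (ORBCD) reads one block of the gradient of each loss. For Lipschitz and for strongly convex losses, it matches online gradient descent up to a factor that depends on the number of blocks. We determine the cost of reading one block when the curvature comes from the data. For Gaussian least squares with noise variance $\sigma^2$, any feature covariance, any distribution of blocks and any horizon $T$, the minimax regret is, up to absolute constants,
\[
\sigma^2\sum_{t\le T}\min\big\{1,\ \tr\,(tP+\sqrt t\,I)^{-1}\big\},
\]
where $I-P$ is the mean iteration matrix of \emph{offline} randomized block coordinate descent. The lower bound holds for all algorithms, and the upper bound extends to nonquadratic and nonstationary losses. In the worst case, each unread coordinate raises its share of the regret from $\log T$ to $\sqrt T$. The $\sqrt T$ barrier also holds for logistic and for bounded exp-concave losses. In stochastic least squares, a rate $1/T$ free of the condition number remains attainable, but only by algorithms with large regret, and we determine this tradeoff.
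\end{abstract}

\section{Introduction}
Many learning tasks lead to the problem
\begin{align}\label{eq:problem}
\min_{\x\in\R^n}~F(\x)=\E f(\x)~,\qquad f(\x)=\ell(\langle\ba,\x\rangle,y)~,
\end{align}
where $(\ba,y)$ is a random sample and the coordinates of $\x$ are split into $J$ blocks. The main examples of $\ell$ are the square loss and the logistic loss, which form the smooth part of lasso and group lasso.

There are two standard ways to make an iteration cheap. Online and stochastic gradient descent (OGD/SGD) use one sample at a time~\cite{zinkevich}. Randomized block coordinate descent (RBCD) uses one block at a time~\cite{leventhal,nesterov}. Wang and Banerjee~\cite{wang} proposed to do both, and called the method online randomized block coordinate descent (ORBCD); see also~\cite{dang}. They proved regret $O(J\sqrt T)$ for convex losses and $O(J^2\log T)$ for strongly convex losses. They suggested that, in general, block sampling preserves the order of the regret of first-order online methods and changes only the constant.

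These bounds say little about~\eqref{eq:problem}. A single loss has a Hessian of rank one. The curvature of $F$ is that of the feature covariance $H=\E\ba\ba^T$, whose smallest eigenvalue can be arbitrarily small. With full gradients this does no harm, because online Newton step has regret $O(n\log T)$ on bounded data for every $H$~\cite{hak}. One would like to know what becomes of this rate when only one block of each gradient is read, and which property of the data decides the answer.

In this paper, we answer both questions. The deciding quantity is the spectrum of RBCD on the offline problem. Roughly speaking, a mode which RBCD damps at rate $p$ per iteration contributes
\[
\sigma^2\min\{p^{-1}\log T,\ \sqrt T\}
\]
to the regret. For Gaussian least squares we obtain the minimax regret up to absolute constants, for every $H$, every $T$, and every rule for sampling or choosing blocks (Theorems~\ref{thm:upper} and~\ref{thm:lower}). A slow mode of one particular offline algorithm is therefore a statistical obstacle for every online algorithm. In particular, no function of $J$ bounds the cost of block sampling, even if just one partial derivative is left unread.

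The matching algorithm, ORBCD with exploration (ORBCDE), estimates the fast modes from the block gradient and the slow modes by perturbing its iterate. It also gives the optimal rate of stochastic optimization and the optimal tradeoff between final error and regret (Theorem~\ref{thm:stochastic}). At an additive cost, one can either dispense with the knowledge of $H$ (Theorem~\ref{thm:unknown}), or update only the sampled block as ORBCD does (Theorem~\ref{thm:single}). Logarithmic regret is also impossible for the logistic loss and for bounded exp-concave losses (Theorems~\ref{thm:logistic} and~\ref{thm:expconcave}).

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} describes the model and the algorithms, Section~\ref{sec:theory} proves the upper and lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
We recall the results on the two families of methods that our bounds connect.

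\subsection{Online and Stochastic Gradient Descent}
With full information, online least squares has regret of order $n\log T$~\cite{vovk,azoury}, and averaged SGD has error $O(\sigma^2n/T)$ in its leading term without strong convexity~\cite{bach}. At the other extreme, the learner sees only loss values. Shamir~\cite{shamir} showed that the optimal regret for strongly convex quadratics is then of order $n\sqrt T$, while the optimal error is of order $n^2/T$. These two settings are the cases $P=I$ and $P=0$ of our formula.

We use three ideas from this literature. The first is the one-point gradient estimate~\cite{flaxman}, with a radius that shrinks over time~\cite{hazanlevy}. The second is that the information in loss values is bounded by the regret paid for them~\cite{shamir}. The third is to combine such a bound with the van Trees inequality, as was done for dynamic pricing in~\cite{keskin}.

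\subsection{Randomized Block Coordinate Descent}
For $S\subseteq\{1,\dots,n\}$, let $U_S$ consist of the columns of the identity indexed by $S$, and let $\nabla_Sf=U_S^T\nabla f$. Given $H\succ0$ and a distribution $q$ on sets, define
\begin{align}\label{eq:P}
P_S=H^{1/2}U_S(U_S^THU_S)^{-1}U_S^TH^{1/2}~,\qquad P_q=\E_{S\sim q}P_S~,
\end{align}
with $P_\emptyset=0$. The matrix $P_S$ is an orthogonal projector of rank $|S|$. Minimizing a quadratic with Hessian $H$ exactly over the block $S$ multiplies the error $H^{1/2}(\x-\x^*)$ by $I-P_S$. Hence the eigenvalues $p_1,\dots,p_n\in[0,1]$ of $P_q$ are the rates at which RBCD damps the modes of its mean error. Their role in offline convergence is well known~\cite{gower,tu}. The matrix $\E\,U_S(U_S^THU_S)^{-1}U_S^T$ is also the classical information matrix for the mean of incomplete Gaussian data~\cite{hartley}, and our estimate of the fast modes is the corresponding generalized least squares estimate.

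The closest work on noisy partial gradients is the following. Acharya et al.~\cite{acharya} proved worst-case lower bounds for Lipschitz and for strongly convex objectives, where reading one coordinate changes the dependence on $n$ but not on $T$. Philippenko and Dieuleveut~\cite{philippenko} analyzed compressed SGD for least squares and showed that its rate depends on how the compressor interacts with $H$. Their analysis concerns that particular algorithm. In regression with limited attributes~\cite{cesa,hazankoren}, the learner sees $y$ and a few features. The lower bounds proved there do not apply here, since a partial derivative involves the residual $\langle\ba,\x\rangle-y$, which depends on all features.

\section{Online Randomized Block Coordinate Descent with Exploration}\label{sec:alg}
Let $\cQ$ be a nonempty closed convex set of distributions on subsets of $\{1,\dots,n\}$. In round $t$, the environment chooses the law of $f_t$ on the basis of the earlier rounds. The learner, possibly at random, chooses $\x^t\in\R^n$ and $q_t\in\cQ$. Then $f_t$ and $S_t\sim q_t$ are drawn independently, and the learner observes
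\[
S_t~,\qquad \nabla_{S_t}f_t(\x^t)~,\qquad f_t(\x^t)~.
\]
For ORBCD, $\cQ$ contains only the uniform distribution on the $J$ blocks. If $\cQ$ contains all distributions on sets of size at most $k$, the learner may choose any $k$ partial derivatives.

Write $\|\x\|_H^2=\x^TH\x$. The regret against a fixed $\x^*$ with $\|\x^*\|_H\le\sigma$ is
\begin{align}
R(T)=\sum_{t=1}^T\E\,[f_t(\x^t)-f_t(\x^*)]~.
\end{align}
Let $\E_t$ denote expectation given the earlier rounds. Our upper bound uses the following assumption, with known $H$, $\sigma$ and $K\ge1$.

\begin{asm}\label{asm:general}
$F_t=\E_tf_t$ is twice continuously differentiable and $\nabla F_t=\E_t\nabla f_t$. For $\|\x\|_H\le2\sigma$,
\[
K^{-1}H\preceq\nabla^2F_t(\x)\preceq KH~,\qquad
\E_t\nabla f_t(\x)\nabla f_t(\x)^T\preceq K\sigma^2H~,\qquad
\E_tf_t(\x)^2\le K\sigma^4~.
\]
\end{asm}

Our lower bound uses the simplest instance of it.

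\begin{asm}\label{asm:gauss}
$f_t(\x)=\frac12(\langle\ba_t,\x\rangle-y_t)^2$ and $y_t=\langle\ba_t,\x^*\rangle+\sigma\xi_t$, where all $\ba_t\sim\mathcal N(0,H)$ and $\xi_t\sim\mathcal N(0,1)$ are independent and $\|\x^*\|_H\le\sigma$.
\end{asm}

We work in the variable $\w=H^{1/2}\x/\sigma$ and divide the losses by $\sigma^2$. Both assumptions then hold with $H=I$ and $\sigma=1$. By~\eqref{eq:P}, observing the block gradient is the same as observing $P_{S_t}\nabla f_t(\w^t)$. We write $\Proj$ for the projection onto the unit ball, and $c,C$ for positive absolute constants.

Under Assumption~\ref{asm:gauss}, with $\Delta=\w-\w^*$,
\begin{align}\label{eq:moments}
F(\w)-F(\w^*)=\tfrac12\|\Delta\|^2,\quad
\E\nabla f\nabla f^T=(1+\|\Delta\|^2)I+2\Delta\Delta^T,\quad
\E f^2=\tfrac34(1+\|\Delta\|^2)^2.
\end{align}
So Assumption~\ref{asm:gauss} implies Assumption~\ref{asm:general} with $K=75$. The logistic loss with Gaussian features also satisfies Assumption~\ref{asm:general}, with $\sigma=1$ and an absolute $K$, whatever the labels are. Indeed, its mean Hessian is $\E\,\sg'(\langle\ba,\w\rangle)\ba\ba^T$, where $\sg$ is the sigmoid, and its gradient is $\ba$ times a scalar in $[-1,1]$.

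All our rates are expressed through
\begin{align}\label{eq:phi}
\psi(\tau)=\min_{q\in\cQ}\tr\,(P_q+\tau I)^{-1}~,\qquad
\phi(t)=\frac{\psi(t^{-1/2})}{t}=\min_{q\in\cQ}\tr\,(tP_q+\sqrt t\,I)^{-1}~.
\end{align}
Since $0\preceq P_q\preceq I$, for all $t>0$ and $b\ge1$,
\begin{align}\label{eq:scaling}
\frac{\phi(t)}{b}\le\phi(bt)\le\frac{\phi(t)}{\sqrt b}~,\qquad
\frac{n}{t+\sqrt t}\le\phi(t)\le\frac n{\sqrt t}~.
\end{align}
Hence there is a unique $N$ with $\phi(N)=1$, and $n/3\le N\le n^2$. Finally, let
\begin{align}
\Lambda(T)=\int_0^T\min\{1,\phi(t)\}\,dt~.
\end{align}
By~\eqref{eq:scaling}, $\Lambda(T)$ lies between $\sum_{t\le T}\min\{1,\phi(t)\}$ and three times this sum.

\subsection{ORBCDE for Online Learning}
Let $\bv_i$ be orthonormal eigenvectors of $P_q$. The quantity $\langle\bv_i,P_S\nabla f\rangle/p_i$ is an unbiased estimate of the derivative along $\bv_i$, with variance of order $1/p_i$. When $p_i$ is below a threshold $\tau$, it is better to perturb the iterate along $\bv_i$ by about $\sqrt\tau$ and use the loss value. This has variance of order $1/\tau$ and adds $\tau$ to the regret of the round. The two costs balance at $\tau=t^{-1/2}$.

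The perturbations in Algorithm~\ref{alg:main} are drawn from the density $\nu(u)=\cos^2(\pi u/2)$ on $[-1,1]$. It satisfies $-\nu'/\nu=\pi\tan(\pi u/2)$ and has Fisher information $\pi^2$.

\begin{algorithm}[tb]
\caption{ORBCD with Exploration (ORBCDE)}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\tau\in[0,N^{-1/2}]$
\STATE play $\mathbf 0$ in the rounds $t<N$, and set $\bar\w^{\lceil N\rceil}=\mathbf 0$
\FOR{$t=\lceil N\rceil$ to $T$}
\STATE $\tau_t=\max\{\tau,t^{-1/2}\}$ and $\rho_t=\sqrt{\tau_t/2}$
\STATE let $q_t$ attain $\psi(\tau_t)$, write $P_{q_t}=\sum_ip_i\bv_i\bv_i^T$, and let $A_t=\{i:p_i<\tau_t\}$
\STATE draw independent $u_i\sim\nu$ and play $\w^t=\bar\w^t+\z^t$, where $\z^t=\rho_t\sum_{i\in A_t}u_i\bv_i$
\STATE $\displaystyle\bg^t=\sum_{i\notin A_t}\frac{\langle\bv_i,P_{S_t}\nabla f_t(\w^t)\rangle}{p_i}\,\bv_i+\frac{f_t(\w^t)}{\rho_t}\sum_{i\in A_t}\pi\tan(\pi u_i/2)\,\bv_i$
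\STATE $\bar\w^{t+1}=\Proj(\bar\w^t-\frac Kt\bg^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\tau=0$, ORBCDE has regret $O(K^2\sigma^2\Lambda(T))$, and every algorithm has regret $\Omega(\sigma^2\Lambda(T))$. For a single distribution $q$ and $T\ge N$,
\begin{align}\label{eq:explicit}
\Lambda(T)=N+\sum_{i=1}^n\frac2{p_i}\ln\frac{1+p_i\sqrt T}{1+p_i\sqrt N}~,
\end{align}
where a term with $p_i=0$ is read as its limit.

For the uniform sampling of ORBCD, $P_q=J^{-1}H^{1/2}D^{-1}H^{1/2}$, where $D$ is the block diagonal part of $H$. As $T\to\infty$, \eqref{eq:explicit} gives $\Lambda(T)\sim J\tr(DH^{-1})\ln T$, against $n\ln T$ for full gradients. For blocks of size one, the ratio is $J$ times the mean of $H_{jj}(H^{-1})_{jj}$. These numbers are the variance inflation factors of the features, and they are unbounded.

\subsection{ORBCDE for Stochastic Optimization}
If only the final point matters, one can explore more. For least squares, ORBCDE with $\tau\ge T^{-1/2}$ has error of order $\sigma^2\psi(\tau)/T$, and pays an additional regret of order $\sigma^2T\tau^2\psi(\tau)$. We show that this tradeoff cannot be improved. The largest value $\tau=N^{-1/2}$ gives the minimax error $\sigma^2N/T\le\sigma^2n^2/T$.

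The rates for ORBCD in~\cite{wang} are obtained by dividing the regret by $T$. When some $p_i$ is below $T^{-1/2}$, that conversion cannot give a bound better than order $\sigma^2/\sqrt T$, whichever online algorithm is used.

\subsection{ORBCDE with Single-Block Updates}
Algorithm~\ref{alg:main} uses loss values and moves all coordinates, whereas ORBCD does neither. Algorithm~\ref{alg:single} obeys both restrictions. It is designed for Assumption~\ref{asm:gauss} with uniform sampling of $J$ blocks of equal size $k$. It replaces the loss by the observable quantity $Y(\w)=\|P_S\nabla f(\w)\|^2$, and it changes its point rarely.

Let $p_{\min}=\min_ip_i$. To \emph{travel} from $\x$ to $\x'$, we cut the segment between them into $\lceil p_{\min}^{-1/2}\rceil$ equal pieces and traverse them in order. Whenever a block is drawn, we set it to its value at the end of the current piece. A piece is finished when every block has been drawn. The gradients seen during travel are discarded.

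\begin{algorithm}[tb]
\caption{ORBCDE with Single-Block Updates}\label{alg:single}
\begin{algorithmic}[1]
\STATE {\bfseries Initialization:} $\bar\w=\mathbf 0$
\FOR{$m=\lceil N\rceil,\,2\lceil N\rceil,\,4\lceil N\rceil,\dots$}
\STATE $A=\{i:p_i<m^{-1/2}\}$ and $\rho^2=|A|/(2\sqrt m)$
\STATE travel to $\bar\w$ and stay $m$ rounds; for $i\notin A$, let $g_i$ be the average of $\langle\bv_i,P_S\nabla f\rangle/p_i$
\FOR{$i\in A$}
\STATE travel to each of $\bar\w\pm\rho\bv_i$, stay $\lceil m/|A|\rceil$ rounds, and let $\bar Y_\pm$ be the average of $Y$
\STATE $g_i=(\bar Y_+-\bar Y_-)/(4\rho(k+2p_i))$
\ENDFOR
\STATE $\bar\w=\Proj(\bar\w-\sum_ig_i\bv_i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{The Rate of Convergence}\label{sec:theory}
The analysis rests on two lemmas. The first describes the gradient estimate of ORBCDE. Let $\hat F_t(\w)=\E_{\z^t}F_t(\w+\z^t)$.

\begin{lem}\label{lem:estimate}
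Let Assumption~\ref{asm:general} hold. In every round $t\ge N$ of Algorithm~\ref{alg:main},
\begin{align}
\|\z^t\|^2\le\tau_t^2\psi(\tau_t)\le1~,\qquad
\E_t\bg^t=\nabla\hat F_t(\bar\w^t)~,\qquad
\E_t\|\bg^t\|^2\le40K\psi(\tau_t)~.
\end{align}
\end{lem}
\begin{proof}
Each $i\in A_t$ contributes at least $1/(2\tau_t)$ to $\psi(\tau_t)$. Hence
\[
\|\z^t\|^2\le|A_t|\tau_t/2\le\tau_t^2\psi(\tau_t)=\phi(\tau_t^{-2})\le1~,
\]
where the last step uses $\tau_t^{-2}\ge N$. In particular $\|\w^t\|\le2$.

Let $i\notin A_t$. Given the past, $S_t$, $f_t$ and $\z^t$ are independent. Since $\E P_{S_t}\bv_i=p_i\bv_i$, the $i$-th coefficient of $\bg^t$ has mean $\langle\bv_i,\nabla\hat F_t(\bar\w^t)\rangle$. Its second moment is at most
\[
\frac{K\,\E\|P_{S_t}\bv_i\|^2}{p_i^2}=\frac K{p_i}\le\frac{2K}{p_i+\tau_t}~.
\]

Let $i\in A_t$. For continuously differentiable $h$, integration by parts gives $\E[h(u_i)\pi\tan(\pi u_i/2)]=\E h'(u_i)$. Applying this to $h(u_i)=F_t(\bar\w^t+\z^t)$ shows that the $i$-th coefficient again has mean $\langle\bv_i,\nabla\hat F_t(\bar\w^t)\rangle$. Its second moment is at most $K\pi^2/\rho_t^2\le4\pi^2K/(p_i+\tau_t)$. Summing over $i$ gives the last claim.
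\end{proof}

For the lower bounds we use the van Trees inequality~\cite{gill}. Let $\theta\in\R^m$ have a prior density on a box which vanishes on the boundary. Let the prior and the likelihood be continuously differentiable in $\theta$, and let the score of the likelihood have mean zero. Let $I_0$ be the Fisher information matrix of the prior, and $I_1$ that of the data averaged over the prior. If both are finite, every estimator satisfies
\begin{align}\label{eq:vantrees}
\E\|\hat\theta-\theta\|^2\ge\tr\,(I_0+I_1)^{-1}\ge\frac{m^2}{\tr(I_0+I_1)}~.
\end{align}
We count the random choices of the learner as part of the data. The scores of successive rounds are martingale differences, so $I_1$ is the sum of the expected conditional information matrices of the rounds.

The second lemma shows that all information beyond $P_q$ has to be paid for with regret.

\begin{lem}\label{lem:information}
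Let Assumption~\ref{asm:gauss} hold. There is a prior on $\w^*$, supported in the unit ball, with the following property. Take any algorithm, and let $R=\frac12\sum_{t\le T}\E\|\w^t-\w^*\|^2$ be its regret averaged over the prior. If $\hat\w$ is computed from the first $t\le T$ rounds, then for all $s\ge t+N$ and $\beta\ge\sqrt N$,
\begin{align}\label{eq:information}
\E\|\hat\w-\w^*\|^2\ge\frac{\psi(\beta/s)}{10s}-\frac{\min\{4R,T\}}{100\beta^2}~.
\end{align}
\end{lem}
\begin{proof}
Let $q_0$ attain $\phi(N)$, and write $P_{q_0}=\sum_ip_i\bv_i\bv_i^T$. Take
\[
\w^*=\sum_i(Np_i+\sqrt N)^{-1/2}u_i\bv_i
\]
with independent $u_i\sim\nu$. Then $\|\w^*\|^2\le\phi(N)=1$ and $I_0=\pi^2(NP_{q_0}+\sqrt N\,I)$.

Consider a round with point $\w$ and set $S$. Let $\Delta=\w-\w^*$ and $\bd=(I-P_S)\Delta$. We reveal $P_S\ba$ and the residual $r=\langle\ba,\Delta\rangle-\xi$. These determine the feedback, since $f(\w)=r^2/2$ and $P_S\nabla f(\w)=rP_S\ba$. Given the earlier data, the law of $(\w,S,P_S\ba)$ does not depend on $\w^*$. Given these variables as well,
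\[
r\sim\mathcal N(\langle P_S\ba,\Delta\rangle,\,v)~,\qquad v=1+\|\bd\|^2~.
\]
The gradients of the mean and of the variance with respect to $\w^*$ are $-P_S\ba$ and $-2\bd$. Averaged over $\ba$, the information of the round is therefore
\begin{align}\label{eq:fisher}
\frac{P_S}{v}+\frac{2\bd\bd^T}{v^2}~.
\end{align}
The first term is at most $P_S$. The second has trace at most $\min\{2\|\Delta\|^2,1/2\}$.

Let $Z$ be the expected sum of the second terms over the first $t$ rounds, so that $\tr Z\le\min\{4R,T\}$. The unconditional law of each $S_l$ is $\E q_l\in\cQ$. By convexity, $q=(Nq_0+\sum_{l\le t}\E q_l)/(t+N)$ belongs to $\cQ$. Since $\pi^2<10$,
\[
I_0+I_1\preceq G+Z~,\qquad G=10\,(sP_q+\beta I)~.
\]
The trace of the inverse is convex, and $G\succeq10\beta I$. Hence
\[
\tr\,(G+Z)^{-1}\ge\tr G^{-1}-\tr(G^{-2}Z)\ge\frac{\psi(\beta/s)}{10s}-\frac{\tr Z}{100\beta^2}~.
\]
The claim follows from~\eqref{eq:vantrees}.
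\end{proof}

\subsection{Online Optimization}
The next two theorems together show that the minimax regret is of order $\sigma^2\Lambda(T)$. In the first, $\tau^2\psi(\tau)$ is read as $0$ when $\tau=0$.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{asm:general} hold. For every $T$, Algorithm~\ref{alg:main} satisfies
\begin{align}
R(T)\le21K^2\sigma^2\big(\Lambda(T)+T\tau^2\psi(\tau)\big)~.
\end{align}
\end{thm}
\begin{proof}
Let $\delta_t=\E\|\bar\w^t-\w^*\|^2$. The projection is nonexpansive, so Lemma~\ref{lem:estimate} gives, for $t\ge N$,
\begin{align}\label{eq:recursion}
\delta_{t+1}\le\delta_t-\frac{2K}t\,\E\langle\nabla\hat F_t(\bar\w^t),\bar\w^t-\w^*\rangle+\frac{40K^3\psi(\tau_t)}{t^2}~.
\end{align}
The function $\hat F_t$ is $K^{-1}$-strongly convex on the unit ball. Therefore
\[
\E[\hat F_t(\bar\w^t)-\hat F_t(\w^*)]\le\frac{(t-1)\delta_t-t\delta_{t+1}}{2K}+\frac{20K^2\psi(\tau_t)}t~.
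\]
We have $\E f_t(\w^t)=\E\hat F_t(\bar\w^t)$. Since $\z^t$ has mean zero, $\hat F_t(\w^*)-F_t(\w^*)\le\frac K2\tau_t^2\psi(\tau_t)$. Using $1/t\le\tau_t^2$ and $\tau_t^2\psi(\tau_t)\le\phi(t)+\tau^2\psi(\tau)$, the regret of round $t$ is at most
\[
\frac{(t-1)\delta_t-t\delta_{t+1}}{2K}+21K^2\big(\phi(t)+\tau^2\psi(\tau)\big)~.
\]
The first terms sum to at most $(\lceil N\rceil-1)/(2K)$, which we charge evenly to the rounds $t<N$. Each of those rounds has $\phi(t)>1$, and its own regret is at most $\E\|\nabla F_t(\mathbf 0)\|\le\sqrt K$. So every round is charged at most $21K^2(\min\{1,\phi(t)\}+\tau^2\psi(\tau))$, and we sum over $t$.
\end{proof}

\begin{thm}\label{thm:lower}
Let Assumption~\ref{asm:gauss} hold. For all $H$, $\cQ$ and $T$, and every algorithm, there is an $\x^*$ such that
\begin{align}
R(T)\ge\frac{\sigma^2\Lambda(T)}{82}~.
\end{align}
\end{thm}
\begin{proof}
We apply Lemma~\ref{lem:information} to $\hat\w=\w^t$, which is computed from $t-1$ rounds.

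First let $t\le T'=\min\{T,\lceil N\rceil\}$, and take $s=2N$ and $\beta=2\sqrt N$. Since $\psi(N^{-1/2})=N$, we get $\E\|\w^t-\w^*\|^2\ge\frac1{20}-\frac R{100N}$. Summing over $t$ and using $T'\le N+1\le4N$ gives $2R\ge T'/20-R/25$. Hence
\begin{align}\label{eq:early}
41R\ge\min\{T,N\}~.
\end{align}
This proves the theorem for $T\le N$.

Now let $T>N$, and take $s=t-1+N$ and $\beta=\sqrt T$. The function
\[
h(s)=\psi(\sqrt T/s)/s=\min_{q\in\cQ}\tr\,(sP_q+\sqrt T\,I)^{-1}
\]
is nonincreasing. Summing over $t\le T$, and then substituting $t=s^2/T$, we obtain
\[
2R+\frac R{25}\ge\frac1{10}\int_N^Th(s)\,ds=\frac1{20}\int_{N^2/T}^T\phi(t)\,dt\ge\frac1{20}\int_N^T\phi(t)\,dt~.
\]
So $41R\ge\int_N^T\phi(t)\,dt$. Adding~\eqref{eq:early} gives $82R\ge\Lambda(T)$.
\end{proof}

\begin{cor}\label{cor:worst}
Let Assumption~\ref{asm:gauss} hold.
\begin{enumerate}
\item Suppose that the learner chooses any $k$ partial derivatives in each round, and $T\ge3n^2$. The supremum over $H$ of the minimax regret is
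\[
\Theta\big(\sigma^2[(n-k)\sqrt T+k\ln T]\big)~.
\]
\item Among all distributions $q$ with $\E|S|\le k$, for every $H$ and $T$, $\Lambda(T)$ is smallest when the full gradient is read with probability $k/n$ and no partial derivative is read otherwise.
\end{enumerate}
\end{cor}
\begin{proof}
Using one fixed set of size $k$ shows that $\phi(t)\le\bar\phi(t)=\frac k{t+\sqrt t}+\frac{n-k}{\sqrt t}$ for every $H$. Conversely, let $\Pi$ project onto the range of an $n\times k$ Vandermonde matrix with distinct nodes. Every $k\times k$ principal submatrix of $\Pi$ is invertible. Take $H=\Pi+\epsilon I$. By~\eqref{eq:P}, $P_S\to\Pi$ as $\epsilon\to0$ for every set of size $k$, and subsets have smaller projectors. Hence $\phi\to\bar\phi$. The integral $\int_0^T\min\{1,\bar\phi(t)\}\,dt$ has the stated order.

For the second claim, $\tr P_q=\E|S|\le k$. Jensen's inequality gives $\tr\,(tP_q+\sqrt t\,I)^{-1}\ge n/(tk/n+\sqrt t)$, with equality when $P_q=(k/n)I$.
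\end{proof}

Thus, in the worst case, half of each gradient is worth no more than no gradient at all. For the same number of partial derivatives, sampling coordinates never improves on skipping gradients by more than a constant factor.

The upper bound needs $H$ only up to a constant factor, and such an approximation can be learned.

\begin{thm}\label{thm:unknown}
Let Assumption~\ref{asm:gauss} hold. Suppose that the learner knows $\sigma$ and bounds $\mu I\preceq H\preceq LI$, but not $H$. Let $\kappa=L/\mu$. There is an algorithm with
\begin{align}
R(T)\le C\sigma^2\big(\Lambda(T)+n^4\ln(2\kappa)\ln(2n\kappa T)\big)~.
\end{align}
\end{thm}
\begin{proof}
We refine an estimate $M\succeq H$ in stages, starting from $M=LI$. Let $\bb_i$ be the columns of $\sigma M^{-1/2}$, and let $G=M^{-1/2}HM^{-1/2}$. In the original coordinates,
\[
\sigma^2G_{ij}=F(\bb_i+\bb_j)-F(\bb_i)-F(\bb_j)+F(\mathbf 0)~.
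\]
At each of these points, the loss is a $\chi^2_1$ variable times a factor of at most $5\sigma^2$. By Bernstein's inequality, $O(n^4\ln(2n/\delta))$ rounds suffice to estimate all these values within $\sigma^2/(32n)$, with probability $1-\delta$. Each round has regret $O(\sigma^2)$. We obtain a symmetric $\hat G$ with $\|\hat G-G\|\le1/8$.

Let $\hat G_+$ be the positive part of $\hat G$, and replace $M$ by $M'=M^{1/2}(\hat G_++I/8)M^{1/2}$. Then $H\preceq M'\preceq H+\frac38M$. After $l=\lceil\log_{8/3}(3\kappa)\rceil$ successful stages, $H\preceq M\preceq2H$.

Assumption~\ref{asm:general} now holds for $(M,\sqrt2\sigma)$ with an absolute $K$, and we run Algorithm~\ref{alg:main} with these parameters and $\tau=0$. Let $W_H=\E_{S\sim q}U_S(U_S^THU_S)^{-1}U_S^T$. The ordered eigenvalues of $P_q$ are those of $HW_H$, and they are monotone in each factor. Since $M\succeq H$ and $W_M\succeq W_H/2$, replacing $H$ by $M$ at most doubles $\Lambda$.

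Even if a stage fails, $M\succeq8^{-l}H$, so no round has regret above $\sigma^2(2\kappa)^C$. Taking $\delta$ to be a sufficiently large absolute power of $1/(2\kappa T)$ makes the contribution of failures $O(\sigma^2)$.
\end{proof}

\subsection{Stochastic Optimization}
Here $F_t=F$ for all $t$. The algorithm outputs a point $\hat\x$ after $T$ rounds, and its error is $\E F(\hat\x)-F(\x^*)$.

\begin{thm}\label{thm:stochastic}
Let $T\ge N$ and $T^{-1/2}\le\tau\le N^{-1/2}$.
\begin{enumerate}
\item Let Assumption~\ref{asm:general} hold, and let $F$ be quadratic with minimizer $\x^*$, where $\|\x^*\|_H\le\sigma$. The output $\bar\w^{T+1}$ of Algorithm~\ref{alg:main} has error at most $20K^4\sigma^2\psi(\tau)/T$.
\item Let Assumption~\ref{asm:gauss} hold and let $B\ge1$. If an algorithm has $R(T)\le B\sigma^2T\tau^2\psi(\tau)$ for all $\x^*$, then its error is at least $\sigma^2\psi(\tau)/(50BT)$ for some $\x^*$.
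\item Under Assumption~\ref{asm:gauss}, with no constraint on the regret, the minimax error is $\Theta(\sigma^2N/T)$.
\end{enumerate}
\end{thm}
\begin{proof}
For a quadratic, $\nabla\hat F_t=\nabla F$ and $\langle\nabla F(\w),\w-\w^*\rangle\ge\|\w-\w^*\|^2/K$. Let $M=40K^3\psi(\tau)$. Since $\psi(\tau_t)\le\psi(\tau)$, \eqref{eq:recursion} gives
\[
\delta_{t+1}\le(1-2/t)\,\delta_t+M/t^2~.
\]
We show by induction that $(t-1)\delta_t\le M$. This holds at $t=\lceil N\rceil$, because $\delta_t\le1$ and $N=\psi(N^{-1/2})\le\psi(\tau)$. The step from $t=1$ is immediate. For $t\ge2$, we have $t\delta_{t+1}\le M(\frac{t-2}{t-1}+\frac1t)\le M$. The error is at most $K\delta_{T+1}/2$, which proves the first claim.

For the second claim, apply Lemma~\ref{lem:information} with $t=T$, $s=2BT$ and $\beta=2BT\tau\ge\sqrt N$. This gives
\[
\E\|\hat\w-\w^*\|^2\ge\frac{\psi(\tau)}{20BT}-\frac{4BT\tau^2\psi(\tau)}{400B^2T^2\tau^2}=\frac{\psi(\tau)}{25BT}~.
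\]

For the third claim, take $\tau=N^{-1/2}$. Then $\psi(\tau)=N$ and $\min\{4R,T\}\le T=T\tau^2\psi(\tau)$. So the last display holds with $B=1$ for every algorithm, and the first claim matches it.
\end{proof}

\subsection{ORBCDE with Single-Block Updates}
Call an algorithm a \emph{single-block algorithm} if it starts at $\mathbf 0$, does not use loss values, and changes only the block $S_t$ after round $t$. ORBCD is such an algorithm.

\begin{thm}\label{thm:single}
Let Assumption~\ref{asm:gauss} hold, with uniform sampling of $J$ blocks of equal size. The minimax regret $R^*(T)$ of single-block algorithms satisfies
\begin{align}
c\Big(\Lambda(T)+\min\Big\{T,\frac1{\sqrt{Jp_{\min}}}\Big\}\Big)\le\frac{R^*(T)}{\sigma^2}\le C\Big(\Lambda(T)+\frac{nJ\ln(2J)}{\sqrt{p_{\min}}}\Big)~,
\end{align}
and Algorithm~\ref{alg:single} attains the upper bound.
\end{thm}
\begin{proof}
Consider the epoch with parameter $m$. As in Lemma~\ref{lem:estimate}, $\rho^2\le\phi(m)\le1$. Hence $|A|\le2m$, and the epoch has at most $7m$ rounds apart from travel. We call these rounds stationary. By~\eqref{eq:moments},
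\[
\E Y(\w)=k+\Delta^T(kI+2P_q)\Delta~.
\]
Also $Y=r^2\|P_S\ba\|^2$, so $\E Y^2\le Ck^2$ for $\|\Delta\|\le3$ by the Cauchy--Schwarz inequality. It follows that every $g_i$ is an unbiased estimate of $\langle\bv_i,\bar\w-\w^*\rangle$. Its variance is at most $C/(mp_i)$ for $i\notin A$, and at most $C|A|/(m\rho^2)=2C/\sqrt m$ for $i\in A$. Thus the updated point satisfies $\E\|\bar\w-\w^*\|^2\le C\phi(m)$.

By~\eqref{eq:scaling}, $\phi(m)\le2\phi(2m)$ and $1\le4\phi(\lceil N\rceil)$. So every point at which the algorithm stays during epoch $m$ has mean squared distance at most $C\phi(m)$ from $\w^*$. If the $t$-th stationary round lies in epoch $m$, then $t\le14m$, and $\phi(m)\le14\min\{1,\phi(t)\}$. The first $T$ stationary rounds therefore have total regret at most $C\Lambda(T)$. By~\eqref{eq:moments}, the conditional regret of every round is nonnegative, so it remains to bound the cost of all travel.

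During a trip from $\x$ to $\x'$, the iterate is a point of the segment plus $\bh/\lceil p_{\min}^{-1/2}\rceil$, where $\bh$ is $\x'-\x$ with some blocks set to zero. The matrix $P_q$ has the eigenvalues of $D^{-1/2}HD^{-1/2}/J$, so $Jp_{\min}D\preceq H\preceq JD$. Hence
\[
\|\bh\|_H^2\le J\|\bh\|_D^2\le J\|\x'-\x\|_D^2\le\|\x'-\x\|_H^2/p_{\min}~.
\]
Each round of the trip thus has regret at most $C(\|\x-\x^*\|_H^2+\|\x'-\x^*\|_H^2)$. The duration of the trip is independent of its endpoints, and its mean is at most $CJ\ln(2J)/\sqrt{p_{\min}}$ by the coupon collector bound. An epoch has at most $2n+1$ trips, and the sum of $\phi(m)$ over all epochs is at most $4$ by~\eqref{eq:scaling}. This proves the upper bound.

For the lower bound, the term $\Lambda(T)$ comes from Theorem~\ref{thm:lower}. For the other term, let $\w^*=\bv$ be a unit eigenvector for $p=p_{\min}$, and let $R$ be the normalized regret. Every block has $\|P_S\bv\|^2\le Jp$, and $\w^{t+1}-\w^t$ lies in the range of $P_{S_t}$. Therefore
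\[
\E\langle\bv,\w^t\rangle\le2\sqrt{Jp}\sum_{s\le t}\E\|\w^s-\w^*\|\le2\sqrt{2JptR}~.
\]
This is at most $1/2$ for $t\le1/(32JpR)$, and each such round has regret at least $1/8$. So $8R+1\ge\min\{T,1/(32JpR)\}$. The first round gives $R\ge1/2$, and the claim follows.
\end{proof}

Since $\Lambda(T)\ge\frac12\min\{1/p_{\min},\sqrt T\}$, the additional terms are absorbed into $\Lambda(T)$ once $1/p_{\min}$ and $Tp_{\min}$ both exceed $(nJ\ln(2J))^2$. This range includes instances of both the $\log T$ and the $\sqrt T$ regime.

\subsection{Logistic and Exp-Concave Losses}
The $\sqrt T$ barrier is not special to the square loss. For the logistic loss, Theorem~\ref{thm:upper} gives regret $O((n-k)\sqrt T+k\ln T)$ from $k$ chosen partial derivatives. The first term is necessary when $k\le n-2$.

\begin{thm}\label{thm:logistic}
Let $f_t(\x)=\ln(1+e^{-y_t\langle\ba_t,\x\rangle})$ with independent samples $\ba_t\sim\mathcal N(0,H)$ and $y_t\in\{\pm1\}$, where $\Pr(y_t=1\mid\ba_t)=\sg(\langle\ba_t,\x^*\rangle)$. Suppose that the learner chooses any $k\le n-2$ partial derivatives in each round, and $T\ge n^2$. There is an $H$ such that every algorithm has $R(T)\ge c(n-k)\sqrt T$ for some $\x^*$ with $\|\x^*\|_H\le1$.
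\end{thm}
\begin{proof}
Take $H=\Pi+\epsilon I$ as in Corollary~\ref{cor:worst}, with $\epsilon$ so small that $\|P_S(I-\Pi)\|_F\le\eta=T^{-1/4}$ for all allowed $S$. Fix $\w_0\in\ker\Pi$ of norm $1/2$. Let $W$ be its orthogonal complement in $\ker\Pi$, of dimension $m=n-k-1$. Let $\w^*=\w_0+\theta$, where $\theta\in W$ has coordinates $\eta u_i/2$ with independent $u_i\sim\nu$. Then $\|\theta\|^2\le m/(4\sqrt T)\le1/4$ and $\tr I_0=4\pi^2m\sqrt T$.

The vector $\bb=y\ba$ has density $2\sg(\langle\bb,\w^*\rangle)$ with respect to the standard Gaussian, and $\E\bb\bb^T=I$. The feedback at $\w$ is a function of $Q\bb$, where $Q$ projects onto the span of $\w$ and the range of $P_S$. Let $\bd=(I-Q)\w^*$, so that $\|\bd\|^2\le\omega=\min\{1,\|\w-\w^*\|^2\}$. The likelihood of $Q\bb$ is proportional to $\E_{\z}\sg(\langle Q\bb,\w^*\rangle+\langle\z,\bd\rangle)$, where $\z$ is standard Gaussian. By Gaussian integration by parts, the gradient of this expectation in $\w^*$ is $(\E_{\z}\sg')Q\bb+(\E_{\z}\sg'')\bd$. Since $|\sg'|,|\sg''|\le\sg$, the information of the round is at most $2Q+2\bd\bd^T$.

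The matrix $Q-P_S$ projects onto the span of $(I-P_S)\w$. The distance from $\w_0$ to this span is at most $\|\w-\w_0\|+\eta/2$. As $W\perp\w_0$, a unit vector in the span has a component in $W$ of norm at most $\min\{1,2\|\w-\w_0\|+\eta\}$. The trace of $P_S$ on $W$ is at most $\eta^2$. Hence the information about $\theta$ in one round has trace at most $C(\omega+m/\sqrt T)$.

The function $F$ is convex, is minimized at $\w^*$, and is $c$-strongly convex on $\|\w\|\le2$. So the regret of the round is at least $c\omega$, and $\tr(I_0+I_1)\le C(R+m\sqrt T)$, where $R$ is the regret averaged over the prior. Projecting $\w^t$ onto the ball of radius $1/2$ in $W$ estimates $\theta$ with squared error at most $\omega$. Summing~\eqref{eq:vantrees} over the rounds gives $R\ge cTm^2/(R+m\sqrt T)$, and thus $R\ge cm\sqrt T$.
\end{proof}

We end with the setting of~\cite{wang}, in which the domain and the gradients are bounded. A twice differentiable $f$ is $\alpha$-exp-concave if $\nabla^2f\succeq\alpha\nabla f\nabla f^T$. In the class below, full gradients give regret $O(J\log T)$~\cite{hak}.

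\begin{thm}\label{thm:expconcave}
Let $T\ge J\ge2$, and let the learner and the comparator lie in $\cX=[-J^{-1/2},J^{-1/2}]^J$. Consider losses that are $\frac18$-exp-concave and satisfy $\|\nabla f_t\|\le4$ on $\cX$. If the learner sees the loss value and one partial derivative of its choice, the minimax regret is $\Theta(\sqrt{JT})$, and ORBCD with a constant step size attains it. With $J-1$ partial derivatives, the minimax regret is at least $c_J\sqrt T$ for some $c_J>0$.
\end{thm}
\begin{proof}
On a box, ORBCD is OGD with the unbiased estimate $JU_j\nabla_jf_t$, whose second moment is at most $16J$. The diameter of $\cX$ is $2$, so the bound of~\cite{zinkevich} with the best constant step is $8\sqrt{JT}$.

For the lower bound, let $\bu=J^{-1/2}(1,\dots,1)$, $\lambda=\sqrt{J/T}$ and $m=\lfloor J/2\rfloor$. Draw $\theta_1,\dots,\theta_m$ independently from $\nu$. Set $x^*_{2i}=-x^*_{2i-1}=\theta_i/\sqrt J$, and $x^*_J=0$ if $J$ is odd. With fresh independent $\xi,\xi'\sim\nu$ in each round, let
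\[
f(\x)=\xi\langle\bu,\x\rangle+\tfrac12\langle\bu,\x\rangle^2+\tfrac\lambda2\|\x-\x^*\|^2+\xi'~.
\]
On $\cX$ we have $\|\nabla f\|\le4$ and $\nabla f\nabla f^T\preceq8\bu\bu^T+8\lambda^2I\preceq8\nabla^2f$. Since $\langle\bu,\x^*\rangle=0$, the regret of a round is at least $\frac\lambda2\|\x-\x^*\|^2$.

Given $\x$ and $j$, observing $\nabla_jf(\x)$ and $f(\x)$ is equivalent to observing
\[
\xi-\lambda\sqrt J\,x_j^*\qquad\text{and}\qquad\xi'+\lambda\sqrt J\,x_j^*\langle\bu,\x\rangle+\tfrac\lambda2\|\x-\x^*\|^2~.
\]
The gradients of these two shifts with respect to $\theta$ have norms at most $\lambda$ and $3\lambda$. Hence $\tr(I_0+I_1)\le\pi^2(m+10\lambda^2T)\le11\pi^2J$. Applying~\eqref{eq:vantrees} to $\hat\theta_i=\sqrt J\,x^t_{2i}$ gives $\E\|\x^t-\x^*\|^2\ge m^2/(11\pi^2J^2)\ge c$. So the regret is at least $c\lambda T=c\sqrt{JT}$.

For the last claim, let the columns of $V$ be an orthonormal basis of $\bu^\perp$. Take $\x^*=\theta\bu$ with $\theta\sim\nu$, and
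\[
f(\x)=J^{-1/2}\langle V\xi,\x\rangle+\tfrac12\|V^T\x\|^2+\tfrac\lambda2\|\x-\x^*\|^2+\xi'~,
\]
where $\xi\in\R^{J-1}$ has independent coordinates with density $\nu$. The same computation shows that $f$ is in the class. Any $J-1$ rows of $V$ form an invertible matrix, because $\bu^\perp$ contains no coordinate vector. So the feedback is equivalent to $(\xi,\xi')$ plus a shift whose derivative in $\theta$ is $O_J(\lambda)$. The total information is $O_J(1)$, and~\eqref{eq:vantrees} gives regret at least $c_J\sqrt T$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
We determined the minimax regret and the minimax error of Gaussian least squares under block gradient feedback, for every covariance and every sampling rule. Both are functions of the spectrum of offline RBCD. The regret is within a factor of about $J$ of that with full gradients when the blocks are weakly correlated. With strong correlations, it can be as large as with no gradient at all.

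Our bounds count observed partial derivatives and not arithmetic operations, and ORBCDE uses dense linear algebra. We have not shown that the additive term in Theorem~\ref{thm:unknown} is necessary, and the one in Theorem~\ref{thm:single} is tight only up to factors polynomial in $n$. For the logistic loss, the lower bound is a worst case over $H$. Extending the formula to a nonsmooth regularizer remains open.

\end{document}
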